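\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathrsfs}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Sol}{\mathcal{E}}
\newcommand{\dt}{\bullet}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\cond}[1]{\ensuremath{[\mathbf{#1}]}}
\newcommand{\tQ}{\mathsf{Q}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\hyp}{{}_2F_1}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

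\begin{document}

\title{How far the balance condition can be relaxed for random walks on Dirichlet stochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We find all random $d\times d$ stochastic matrices with independent Dirichlet rows (zero parameters allowed) whose i.i.d.\ products converge to a matrix with identical Dirichlet rows. When all parameters are positive, the balance condition of Chamayou and Letac (1994) is necessary as well as sufficient. For $d\ge3$, an unbalanced example must have at least $2d-4$ zero parameters, and this bound is attained. The exceptional rows are listed explicitly; they include infinite families that come from Vi\`ete's product for the sine.
\end{abstract}

\section{Introduction}\label{S_Intro}

Let $X(1),X(2),\ldots$ be independent copies of a random $d\times d$ stochastic matrix $X$, $d\ge2$, and put
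\[
X(n,1):=X(n)X(n-1)\cdots X(1).
\]
Following McKinlay \cite{McK}, we say that the law of $X$ belongs to the class $\K_d$ if $X(n,1)$ converges a.s.\ to a matrix whose rows are all equal to one random vector, and this vector has a Dirichlet distribution with positive parameters.

Extending an example of Van Assche \cite{VA}, Chamayou and Letac \cite{CL} proved that three hypotheses together place the law of $X$ in $\K_d$:
\begin{itemize}
\item[\cond{I}] $X$ has independent rows.
\item[\cond{II}] For each $i$, row $i$ has a Dirichlet law, with parameters $\alpha_{i,1},\ldots,\alpha_{i,d}$.
\item[\cond{III}] The matrix $A=(\alpha_{i,j})$ is \emph{balanced}: for each $i$, its $i$th row and $i$th column have the same sum.
\end{itemize}
McKinlay \cite{McK} characterised $\K_d$ through the invariance of a vector of independent gamma variables, and used this to show that the class is much larger. One of his examples allows zero parameters in \cond{II} but retains \cond{III}, and another has dependent rows. This leaves the question of whether \cond{III} can be relaxed while \cond{I} and \cond{II} are kept. The characterisation does not decide it: it turns the question into one about multiplicative relations between hypergeometric functions.

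In this paper we answer the question completely. For positive $A$, condition \cond{III} cannot be relaxed at all. With zero parameters it can, but only when $d\ge3$ and there are at least $2d-4$ zeros. A smallest example is
\begin{equation}\label{e_small}
A=\frac14\begin{pmatrix}1&0&1\\3&0&3\\1&1&2\end{pmatrix}.
\end{equation}
Here the limit is Dirichlet with parameter $(\frac34,\frac14,1)$, which is neither the vector of row sums nor that of column sums. Both statements follow from a classification (Theorem~\ref{t_main}) of the rectangular matrices with independent Dirichlet rows that map some vector of independent unit-scale gamma variables to another such vector.

Randomly weighted averages of beta variables in which the weights are not matched to the row sums have appeared before. Klebanov and Roozegar \cite[Theorem~3.2]{KR} and Homei \cite[Theorem~3.1]{Homei} give one family, and Demni \cite{Demni} computes related generalised Stieltjes transforms. That family uses some of the rows that we call type $\tQ$, but it changes the sum of the Dirichlet parameters, so it gives no member of $\K_d$ (see Remark~\ref{r_total}). We know of no earlier converse to the theorem of \cite{CL}, and of no earlier unbalanced example.

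The reduction to a product of transforms is standard; see Hitczenko and Letac \cite[Theorem~2.1]{HL}. The hypergeometric evaluations that we use are classical too. The main work is to show that there are no further relations. A theorem of Harris and Sibuya \cite{HS} brings us to the finite rotation groups, as in the work of Schwarz \cite{Schwarz} and Klein \cite{Klein} on algebraic hypergeometric functions. We then compare orders of vanishing on all branches of the relation to eliminate every case but the dihedral ones.

We state the results in Section~\ref{S_Results} and prove them in Section~\ref{S_Proofs}. Section~\ref{S_App} illustrates them with exchange models, weighted averages and random simplices.

\section{Notation and Main Results}\label{S_Results}

A bullet in place of an index denotes summation over that index. For a positive vector $\vect t=(t_1,\ldots,t_r)$, let $G_{\vect t}$ be the law of a row vector $\vect V$ of independent gamma variables with shapes $t_i$ and scale one. The Dirichlet law $D_{\vect t}$ is that of $\vect V/V_\dt$. We allow zero parameters in a Dirichlet law by making the corresponding components zero.

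Throughout, $A=(\alpha_{i,j})$ is a non-negative $r\times c$ matrix with no zero row or column, $\vect\alpha^{(i)}$ is its $i$th row, and $D_A$ is the law of a matrix with independent rows distributed as $D_{\vect\alpha^{(i)}}$. The \emph{support} of a row is the set of positions of its positive entries. The law $D_A$ determines $A$, except for the value of the entry in a row whose support is a singleton. We therefore call the law $D_A$ \emph{balanced} if $D_A=D_{A'}$ for some balanced $A'$. A square matrix $A$ is \emph{primitive} if one of its powers is positive.

We shall use Theorems 3 and 4 of \cite{McK}, which for matrices with law $D_A$ read as follows.

\begin{theorem}[\cite{McK}]\label{t_McK}
Let $X\sim D_A$ be independent of $\vect Y\sim D_{\vect t}$ and of $\vect V\sim G_{\vect t}$.
\begin{itemize}
\item[\emph{(i)}] If $\vect s$ is positive and $s_\dt=t_\dt$, then $\vect YX\sim D_{\vect s}$ iff $\vect VX\sim G_{\vect s}$.
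\item[\emph{(ii)}] For $r=c=d$, one has $D_A\in\K_d$ iff $A$ is primitive and $\vect VX\sim G_{\vect t}$ for some choice of the positive vector $\vect t$. The rows of the limit then have law $D_{\vect t}$.
\end{itemize}
\end{theorem}

Given $\vect t$, we regard $t_i$ as the \emph{weight} of row $i$. If the row has only one positive entry, we always take that entry to be $t_i$, which does not change $D_A$. A row $\vect\alpha$ of weight $t$ is \emph{regular} if $\alpha_\dt=t$. The identities of \cite{CL} are those in which all rows are regular.

We distinguish four types of non-regular rows. In the last two, $n\ge4$ is an even integer and the pair $(j,k)$ is ordered.
\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{l|l|l}
\text{Type}&\text{Support}&\text{Parameters}\\\hline
\tQ\text{ on }\{j,k\}&\{j,k\}&|\alpha_j-t|=|\alpha_k-t|=\frac12,\quad\alpha_\dt\ne1\\
\tT&\{j,k,l\}&\alpha_j=\alpha_k=\alpha_l=1,\quad t=\frac32\\
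\tC_n\text{ on }(j,k)&\{j,k\}&|\alpha_j-t|=\frac1n,\quad|\alpha_k-t|=\frac12,\quad\alpha_\dt=\frac12\\
\tS_n\text{ on }(j,k)&\{j,k\}&|\alpha_j-t|=\frac1n,\quad|\alpha_k-t|=\frac12,\quad\alpha_\dt=\frac32
\end{array}
\]
Explicitly, with $\nu=1/n$, the possible triples $(t;\alpha_j,\alpha_k)$ are
\begin{equation}\label{e_triples}
\begin{aligned}
\tC_n:&\quad\bigl(\tfrac{1+\nu}2;\ \tfrac{1-\nu}2,\ \tfrac\nu2\bigr),\\
\tS_n:&\quad\bigl(\tfrac{1\pm\nu}2;\ \tfrac{1\mp\nu}2,\ 1\pm\tfrac\nu2\bigr)\quad\text{and}\quad\bigl(1\pm\tfrac\nu2;\ 1\mp\tfrac\nu2,\ \tfrac{1\pm\nu}2\bigr).
\end{aligned}
\end{equation}

Write $\#\tC_n(j,k)$ and $\#\tS_n(j,k)$ for the numbers of rows of these types on $(j,k)$. Let $\#\tS\{j,k\}:=\sum_n(\#\tS_n(j,k)+\#\tS_n(k,j))$, and let $\#\tT\{j,k\}$ be the number of rows of type $\tT$ whose support contains $j$ and $k$. Our conditions on the pair $(\vect t,A)$ are these.
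\begin{itemize}
\item[\cond{B1}] Every row is regular or of type $\tQ$, $\tT$, $\tC_n$ or $\tS_n$, with $n\in\{4,8,16,\ldots\}$.
\item[\cond{B2}] For all $j\ne k$ and $n\in\{4,8,16,\ldots\}$,
\[
\#\tC_n(j,k)=\#\tS_n(j,k)+\#\tS_{2n}(j,k)+\#\tS_{4n}(j,k)+\cdots.
\]
\item[\cond{B3}] For all $j\ne k$, with the sum taken over the rows of type $\tQ$ on $\{j,k\}$,
\[
\sum_i(1-\alpha_{i\dt})=\#\tT\{j,k\}+\tfrac12\,\#\tS\{j,k\}.
\]
\end{itemize}

\begin{theorem}\label{t_main}
Let $\vect t$ be positive, and let $X\sim D_A$ be independent of $\vect Y\sim D_{\vect t}$ and of $\vect V\sim G_{\vect t}$. The following are equivalent:
\begin{itemize}
\item[\emph{(a)}] $\vect YX\sim D_{\vect s}$ for some positive $\vect s$ with $s_\dt=t_\dt$;
\item[\emph{(b)}] $\vect VX\sim G_{\vect s}$ for some positive $\vect s$;
\item[\emph{(c)}] $(\vect t,A)$ satisfies \cond{B1}--\cond{B3}.
\end{itemize}
When they hold,
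\begin{equation}\label{e_s}
s_j=\sum_{i=1}^r\min(t_i,\alpha_{i,j}),\qquad j=1,\ldots,c.
\end{equation}
\end{theorem}

Combined with Theorem~\ref{t_McK}(ii), this describes all members of $\K_d$ that satisfy \cond{I} and \cond{II}.

\begin{corollary}\label{c_K}
For a $d\times d$ matrix $A$, one has $D_A\in\K_d$ iff $A$ is primitive and there is a positive $\vect t$ such that \cond{B1}--\cond{B3} hold and $t_j=\sum_i\min(t_i,\alpha_{i,j})$ for all $j$. The rows of the limit then have law $D_{\vect t}$.
\end{corollary}

The next theorem says how far \cond{III} can be relaxed.

\begin{theorem}\label{t_bound}
\begin{itemize}
\item[\emph{(i)}] Suppose that $D_A\in\K_d$ is not balanced. Then $d\ge3$, and two rows of $A$ have the same two-element support. In one of them the two positive entries are equal and less than $\frac12$. In particular, $A$ has at least $2d-4$ zero entries.
\item[\emph{(ii)}] For every $d\ge3$ there is a continuum of unbalanced laws $D_A\in\K_d$ for which $A$ has exactly $2d-4$ zero entries.
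\end{itemize}
\end{theorem}

Part (i) supplies the converse to the theorem of Chamayou and Letac.

\begin{corollary}\label{c_pos}
For a positive $d\times d$ matrix $A$, one has $D_A\in\K_d$ iff $A$ is balanced.
\end{corollary}

\begin{remark}\label{r_embed}
No type can be omitted from Corollary~\ref{c_K}, since every rectangular solution $(\vect t,A)$ of \cond{B1}--\cond{B3} occurs inside a square one. Indeed, take $\vect s$ from \eqref{e_s} and give the weights $(\vect t,2\vect s)$ to the rows of
\[
\widetilde A:=\begin{pmatrix}0&A\\ \vect s^T\vect t/s_\dt&\vect s^T\vect s/s_\dt\end{pmatrix}.
\]
The last $c$ rows are positive and regular, and their sum is $(\vect t,\vect s)$. Hence $\widetilde A^2$ is positive and $D_{\widetilde A}\in\K_{r+c}$, with limit $D_{(\vect t,2\vect s)}$.
\end{remark}

\begin{remark}\label{r_total}
The requirement $s_\dt=t_\dt$ in (a) is automatic for stationary laws, but it cannot be dropped from Theorem~\ref{t_main}. If $c=2$ and $\alpha_{i,1}=\alpha_{i,2}=t_i+\frac12$ for all $i$, then $\vect YX\sim D_{(t_\dt+1/2,\,t_\dt+1/2)}$ by \cite{Homei,KR}. We do not classify the identities with $s_\dt\ne t_\dt$.
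\end{remark}

\section{Proofs}\label{S_Proofs}

For a row $\vect\alpha$ of weight $t$ and $\vect Z\sim D_{\vect\alpha}$, define the transform
\[
F_{t,\vect\alpha}(\vect u):=\ex\,(u_1Z_1+\cdots+u_cZ_c)^{-t},\qquad\vect u\in(0,\infty)^c.
\]
Conditioning on $X$ shows that the Laplace transform of $\vect VX$ at $(u_1-1,\ldots,u_c-1)$ is the product of the transforms of the rows. Thus $\vect VX\sim G_{\vect s}$ iff
\begin{equation}\label{e_product}
\prod_{i=1}^rF_{t_i,\vect\alpha^{(i)}}(\vect u)=\prod_{j=1}^cu_j^{-s_j},\qquad\vect u\in(0,\infty)^c.
\end{equation}
We call a product of real powers of the $u_j$ a \emph{monomial}. For a regular row, $F_{t,\vect\alpha}$ is the monomial $\prod_ju_j^{-\alpha_j}$, because multiplying $\vect Z$ by an independent gamma variable of shape $\alpha_\dt$ gives independent gamma variables of shapes $\alpha_j$.

We begin with two columns. For $t,\alpha,\beta>0$ and $(B,1-B)\sim D_{(\alpha,\beta)}$, Euler's integral gives
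\begin{equation}\label{e_f}
f(w):=\ex\,(wB+1-B)^{-t}=\hyp(t,\alpha;\alpha+\beta;1-w).
\end{equation}
This function is holomorphic off $(-\infty,0]$, and $f(1)=1$. It solves a hypergeometric equation with regular singular points $0,1,\infty$. Putting $a:=\alpha+\beta$, the local exponents are $\{0,\beta-t\}$ at $0$, $\{0,1-a\}$ at $1$, and $\{t,\alpha\}$ at $\infty$. Their differences are
\[
\theta_0:=|\beta-t|,\qquad\theta_1:=|1-a|,\qquad\theta_\infty:=|\alpha-t|.
\]

Let $\Sol$ be the two-dimensional space of solutions on the upper half-plane. The fundamental group $\Pi$ of $\complex\setminus\{0,1\}$, based in that half-plane, acts linearly on $\Sol$ by analytic continuation. For $p\in\{0,1,\infty\}$, let $\gamma_p\in\Pi$ be the loop that approaches $p$ within the half-plane, circles it once and returns. The product of the three loops, in a suitable order, is the identity, and any two of them generate $\Pi$. We call $g\in\Pi$ \emph{even} if it preserves $\sqrt w$ and \emph{odd} otherwise. So $\gamma_1$ is even, while $\gamma_0$ and $\gamma_\infty$ are odd.

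With $\zeta=w$, $w-1$, $1/w$ at $p=0,1,\infty$ respectively, set
\[
\ord_py:=\lim_{w\to p}\frac{\log|y(w)|}{\log|\zeta|},
\]
the limit being taken in the closed upper half-plane. We need three known facts.
\begin{itemize}
\item[\cond{F1}] (Frobenius expansions, see \cite[Chapter XVI]{Ince}.) For non-zero $y\in\Sol$, the order $\ord_py$ exists and is one of the two exponents at $p$. If $\theta_p>0$, the solutions of larger order, together with zero, form a line that is fixed by $\gamma_p$. The eigenvalues of $\gamma_p$ have ratio $e^{\pm2\pi\mathrm i\theta_p}$. All this holds in the logarithmic cases too.
\item[\cond{F2}] (Harris and Sibuya \cite{HS}; see also \cite{Sperber}.) If a non-zero analytic function $y$ and its reciprocal both satisfy non-trivial homogeneous linear differential equations with polynomial coefficients, then $y'/y$ is algebraic.
\item[\cond{F3}] (See \cite{Klein}.) A finite group of M\"obius transformations is conjugate to a group of rotations of the sphere. It is cyclic, dihedral, or isomorphic to $\mathrm{Alt}_4$, $\mathrm{Sym}_4$ or $\mathrm{Alt}_5$.
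\end{itemize}

\begin{lemma}\label{l_order}
The function \eqref{e_f} has the smaller of the two possible orders at $0$ and at $\infty$; that is, $\ord_0f=\min(0,\beta-t)$ and $\ord_\infty f=\min(t,\alpha)$.
\end{lemma}

\begin{proof}
For $0<w<1$ we have $f(w)\ge1$ and $f(w)\ge(2w)^{-t}\,\pr(1-B<w)\ge Cw^{\beta-t}$, with $C>0$. For $w>1$ we have $f(w)\ge w^{-t}$ and $f(w)\ge2^{-t}\,\pr(B<1/w)\ge Cw^{-\alpha}$. Now apply \cond{F1}.
\end{proof}

The following proposition is the main step.

\begin{proposition}\label{p_two}
Suppose that a finite product of functions of the form \eqref{e_f}, each with $t\ne\alpha+\beta$, equals a real power of $w$ on $(0,\infty)$. Then for each factor there is an even integer $n\ge2$ such that
\[
\{\theta_0,\theta_\infty\}=\{\tfrac12,\tfrac1n\},\qquad\text{and }\theta_1=\tfrac12\text{ if }n>2.
\]
\end{proposition}

\begin{proof}
Write the relation as $\prod_if_i=w^{-s}$. We omit the index $i$ when discussing a single factor. Let $\ell$ be the line in $\Sol$ spanned by $f$, let $L$ be its orbit under $\Pi$, and put $N:=|L|$. Note that $\gamma_1\ell=\ell$.

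\medskip\noindent\emph{Step 1: the branches of a factor.}
Continuing the relation along $g\in\Pi$ gives
\begin{equation}\label{e_branch}
\prod_igf_i=C_gw^{-s},\qquad C_g\ne0.
\end{equation}
So no branch of any factor has a zero in $\complex\setminus\{0,1\}$, and $\sum_i\ord_p(gf_i)$ does not depend on $g$. At $p=0$ and $p=\infty$, Lemma~\ref{l_order} shows that $\ord_p(gf_i)\ge\ord_pf_i$ for each $i$. Therefore every factor satisfies
\begin{equation}\label{e_same}
\ord_0(gf)=\ord_0f,\qquad\ord_\infty(gf)=\ord_\infty f,\qquad g\in\Pi.
\end{equation}

Solutions of linear equations with polynomial coefficients form a ring, and $1/f_i=w^s\prod_{k\ne i}f_k$. By \cond{F2}, $f'/f$ has finitely many branches. A line in $\Sol$ is determined by the logarithmic derivative of its elements, so $N<\infty$.

\medskip\noindent\emph{Step 2: a relation between the exponents.}
Choose branches $y_1,\ldots,y_N$ spanning the lines of $L$, and put $P:=y_1\cdots y_N$. Each element of $\Pi$ multiplies $P$ by a constant. Hence $Pw^{-\kappa}(w-1)^{-\lambda}$ is single-valued for suitable $\kappa,\lambda\in\complex$. This function grows at most polynomially at $0,1,\infty$, so it is rational, and it has no zeros or poles elsewhere. It follows that $\ord_0P+\ord_1P+\ord_\infty P=0$. By \eqref{e_same},
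\begin{equation}\label{e_norm}
N\delta+\sum_{k=1}^N\ord_1y_k=0,\qquad\text{where }\delta:=\ord_0f+\ord_\infty f.
\end{equation}
Lemma~\ref{l_order} gives
\[
\delta=\min(t,\alpha,\beta,a-t)=\tfrac12(a-\theta_0-\theta_\infty),
\]
and $\delta\ne0$ because $t\ne a$. If $a=1$, all orders at $1$ vanish, contradicting \eqref{e_norm}. So $\theta_1>0$, and there are two cases.

If $a>1$, we call the factor \emph{heavy}. The line of larger order at $1$ is $\ell$ itself, and all other lines have order $-\theta_1$. Thus $N\delta=(N-1)\theta_1$.

If $a<1$, we call the factor \emph{light}. There is one line $\ell^*\ne\ell$ of order $\theta_1$ at $1$, and all other lines have order zero. By \eqref{e_norm}, $\ell^*\in L$ and $N\delta=-\theta_1$. As $0<\theta_1<1$, the only lines fixed by $\gamma_1$ are $\ell$ and $\ell^*$.

In both cases $N\ge2$, and substituting $a=1\pm\theta_1$ yields
\begin{equation}\label{e_area}
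\theta_0+\theta_\infty=1-\theta_1\Bigl(1-\frac2N\Bigr).
\end{equation}
Since $N\ge2$ and $\gamma_1\ell=\ell$, neither $\gamma_0$ nor $\gamma_\infty$ fixes $\ell$.

\medskip\noindent\emph{Step 3: two cases in which the exponents are determined.}
Suppose that $N=2$. Then $\gamma_1$ fixes both lines of $L$, while $\gamma_0$ and $\gamma_\infty$ interchange them. So even elements fix the two lines and odd elements interchange them. Moreover $\gamma_0$ and $\gamma_\infty$ have trace zero, whence $\theta_0,\theta_\infty\in\frac12+\mathbb Z$. By \eqref{e_area}, $\theta_0=\theta_\infty=\frac12$, which is the assertion with $n=2$.

Suppose that $N\ge3$. Let $\Gr$ be the group of M\"obius transformations that $\Pi$ induces on the set of lines in $\Sol$. It acts faithfully on $L$, so it is finite. We claim that
\begin{equation}\label{e_dihedral}
\Gr\text{ dihedral and }\gamma_1\ne1\text{ in }\Gr\quad\Longrightarrow\quad\theta_1=\tfrac12,\ \ \{\theta_0,\theta_\infty\}=\{\tfrac12,\tfrac1N\},
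\end{equation}
and that one of $\gamma_0,\gamma_\infty$ then has order $N$ in $\Gr$.

Indeed, let $\mathcal Z$ be a cyclic subgroup of index two in $\Gr$. Its two fixed points form an orbit of $\Gr$, so $\ell$ is not one of them. The stabiliser of $\ell$ therefore meets $\mathcal Z$ trivially, and equals $\{1,\gamma_1\}$. Thus $|\mathcal Z|=N$ and $\gamma_1\notin\mathcal Z$. Exactly one of $\gamma_0,\gamma_\infty$ lies in $\mathcal Z$, and it generates $\mathcal Z$, while the other has order two. By \cond{F1}, if $\gamma_p$ has order $k\ge2$ in $\Gr$, then $\theta_p\ge1/k$. Hence $\theta_1\ge\frac12$ and $\theta_0+\theta_\infty\ge\frac12+\frac1N$. Equation \eqref{e_area} forces equality in each of these bounds, proving the claim.

It remains to verify the hypothesis of \eqref{e_dihedral}, and that $N$ is even, for every factor with $N\ge3$.

\medskip\noindent\emph{Step 4: parity.}
Taking orders at $1$ in \eqref{e_branch} gives, for all $g\in\Pi$,
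\begin{equation}\label{e_key}
\sum_{i\text{ light}}\theta_{1,i}\,\ind\{g\ell_i=\ell_i^*\}=\sum_{i\text{ heavy}}\theta_{1,i}\,\ind\{g\ell_i\ne\ell_i\}.
\end{equation}
For a light factor with $N\ge3$, view $\Gr$ as a group of rotations. The points $\ell$ and $\ell^*$ are antipodal, being the fixed points of $\gamma_1$. If $\gamma_0\ell=\ell^*$, then also $\gamma_0\ell^*=\ell$, and $N=2$. So $\gamma_0\ell\ne\ell^*$, and \eqref{e_key} with $g=\gamma_0$ reads
\[
\sum_{i\text{ light},\ N_i=2}\theta_{1,i}=\sum_{i\text{ heavy}}\theta_{1,i}.
\]
For any odd $g$, the left side of \eqref{e_key} is at least this common value, and the right side is at most this value. Consequently, for odd $g$,
\begin{equation}\label{e_odd}
g\ell\ne\ell\ \text{ for heavy factors},\qquad g\ell\ne\ell^*\ \text{ for light factors with }N\ge3.
\end{equation}

For a light factor with $N\ge3$, choose $g_0$ with $g_0\ell=\ell^*$. By \eqref{e_odd}, $g_0$ is even, and so is $g_0h$ whenever $h\ell=\ell$. We conclude that, for every factor,
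\begin{equation}\label{e_even}
\text{each element of $\Pi$ that fixes $\ell$ is even.}
\end{equation}
In particular, for $N\ge3$, parity defines a homomorphism of $\Gr$ onto $\{\pm1\}$. Also, in the situation of \eqref{e_dihedral}, the $N$th power of an odd element fixes $\ell$, so $N$ is even.

\medskip\noindent\emph{Step 5: light factors with $N\ge3$.}
Here $\gamma_1\ne1$ in $\Gr$. The group $\Gr$ is not cyclic, since it would then fix the fixed point $\ell$ of $\gamma_1$. It is not $\mathrm{Alt}_4$ or $\mathrm{Alt}_5$, which have no subgroup of index two.

Suppose that $\Gr\cong\mathrm{Sym}_4$. Parity is then the sign of a permutation, so $\gamma_1,g_0\in\mathrm{Alt}_4$. If $\gamma_1$ lay in the normal subgroup of order four, the quotient $\mathrm{Sym}_3$ would be generated by $\gamma_0$ alone, which is impossible. So $\gamma_1$ is a $3$-cycle. The rotation $g_0$ reverses the axis of $\gamma_1$, so $g_0\gamma_1g_0^{-1}=\gamma_1^{-1}$. But a $3$-cycle is not conjugate to its inverse in $\mathrm{Alt}_4$.

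By \cond{F3}, $\Gr$ is dihedral. Together with Step 3, this shows that for \emph{every} light factor, $\gamma_1^2$ and at least one of $\gamma_0^2,\gamma_\infty^2$ act trivially on $L$.

\medskip\noindent\emph{Step 6: heavy factors with $N\ge3$.}
For $g=h^{-1}\gamma_1^2h$, $h\in\Pi$, the left side of \eqref{e_key} vanishes by Step 5, and hence so does each term on the right. Thus $\gamma_1^2$ fixes every line $h\ell$, and $\gamma_1^2=1$ in $\Gr$.

Next put $g_1:=\gamma_0^2$ and $g_2:=\gamma_\infty^2$. By Step 5, every light factor satisfies
\[
\ind\{g_1g_2\ell=\ell^*\}=\ind\{g_1\ell=\ell^*\}+\ind\{g_2\ell=\ell^*\}.
\]
Every heavy factor clearly satisfies
\[
\ind\{g_1g_2\ell\ne\ell\}\le\ind\{g_1\ell\ne\ell\}+\ind\{g_2\ell\ne\ell\}.
\]
Applying \eqref{e_key} to $g_1$, $g_2$ and $g_1g_2$ shows that all these inequalities are equalities. Hence, for each heavy factor, $g_1$ or $g_2$ fixes $\ell$. So one of $\gamma_0,\gamma_\infty$ interchanges $\ell$ with another line, and therefore has order two in $\Gr$. This element and $\gamma_1$ generate $\Gr$, and $|\Gr|\ge N\ge3$, so they are distinct involutions. Thus $\Gr$ is dihedral with $\gamma_1\ne1$, and the proof is complete.
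\end{proof}

We now return to an arbitrary number of columns.

\begin{lemma}\label{l_types}
If \eqref{e_product} holds, then every non-regular row is of type $\tQ$, $\tT$, $\tC_n$ or $\tS_n$, with $n\ge4$ even.
\end{lemma}

\begin{proof}
Let $\vect\alpha$ be a non-regular row of weight $t$. Its support has $m\ge2$ elements. For a non-empty proper subset $J$ of the support, put $\alpha(J):=\sum_{j\in J}\alpha_j$. In \eqref{e_product}, set $u_j=w$ for $j\in J$ and $u_j=1$ otherwise. By the aggregation property of the Dirichlet law, each factor becomes either a power of $w$ or a function \eqref{e_f} whose weight differs from its parameter sum. Proposition~\ref{p_two} gives
\begin{equation}\label{e_pair}
\{\alpha(J)-t,\ \alpha_\dt-\alpha(J)-t\}=\{\varepsilon/2,\ \varepsilon'/n\}
\end{equation}
for some signs $\varepsilon,\varepsilon'$ and an even $n$, with $\alpha_\dt\in\{\frac12,\frac32\}$ if $n>2$. For $m=2$ this is the assertion. (If $n=2$ and $\alpha_\dt=1$, then $t=1$ and the row would be regular.)

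Let $m\ge3$. The two numbers in \eqref{e_pair} have sum $\alpha_\dt-2t$. One of them is $\frac12$ if this sum is non-negative, and one is $-\frac12$ if it is negative. So the pair does not depend on $J$, and $\alpha(J)$ takes at most two values. As $\alpha(J)$ increases strictly with $J$, we must have $m=3$, with all three positive entries equal to the smaller value $b$. The larger value is $2b$, so \eqref{e_pair} gives $b=\frac12\pm\frac1n$. If $n\ge4$, then $b=\alpha_\dt/3\in\{\frac16,\frac12\}$, which is impossible. Hence $n=2$, $b=1$ and $t=\frac32$.
\end{proof}

To compute the transforms of these rows, write $w=\cosh^2x$, where $x\ge0$ if $w\ge1$ and $x\in\mathrm i(0,\pi/2)$ if $0<w<1$. Define the positive analytic functions
\[
\mu(w):=\frac{1+\sqrt w}2,\qquad\sigma_n(w):=\frac{n\sinh(x/n)}{\sinh x},\quad n\ge2.
\]
Then $\mu(1/w)=w^{-1/2}\mu(w)$, and the duplication formula gives
\begin{equation}\label{e_dup}
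\sigma_2=\mu^{-1/2},\qquad\cosh(x/n)=\sigma_{n/2}/\sigma_n\quad(n\ge4\text{ even}).
\end{equation}

\begin{lemma}\label{l_eval}
Up to a monomial factor, and with $w=u_j/u_k$, the transform $F_{t,\vect\alpha}(\vect u)$ equals
\[
\mu(w)^{1-\alpha_\dt},\qquad\sigma_{n/2}(w)/\sigma_n(w),\qquad\sigma_n(w)
\]
for a row of type $\tQ$ on $\{j,k\}$, $\tC_n$ on $(j,k)$ and $\tS_n$ on $(j,k)$, respectively. For a row of type $\tT$ it equals, up to a monomial factor, the product of $\mu(u_j/u_k)^{-1}$ over the three pairs $j<k$ in the support.
\end{lemma}

\begin{proof}
For support $\{j,k\}$, the transform is $u_k^{-t}\,\hyp(t,\alpha_j;\alpha_\dt;1-w)$. By \cite[15.1.13--14],
\[
\hyp(b,b+\tfrac12;2b+1;1-w)=\mu^{-2b},\qquad\hyp(b,b+\tfrac12;2b;1-w)=w^{-1/2}\mu^{1-2b}.
\]
For type $\tQ$ we may assume that $\alpha_j\ge\alpha_k$. If $\alpha_\dt=2t+1$, use the first formula with $b=t$. If $\alpha_\dt=2t$ or $2t-1$, use the second with $b=\alpha_\dt/2$.

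Types $\tC_n$ and $\tS_n$ follow from \eqref{e_triples}, \eqref{e_dup} and \cite[15.1.15, 15.1.16, 15.1.18]:
\begin{align*}
\hyp\bigl(\tfrac{1+\nu}2,\tfrac{1-\nu}2;\tfrac12;1-w\bigr)&=w^{-1/2}\cosh(x/n),\\
\hyp\bigl(\tfrac{1+\nu}2,\tfrac{1-\nu}2;\tfrac32;1-w\bigr)&=\sigma_n(w),\\
\hyp\bigl(1+\tfrac\nu2,1-\tfrac\nu2;\tfrac32;1-w\bigr)&=w^{-1/2}\sigma_n(w).
\end{align*}

For type $\tT$, take the support to be $\{1,2,3\}$. By the Hermite--Genocchi formula, $\ex\,h''(u_1Z_1+u_2Z_2+u_3Z_3)$ is twice the divided difference of $h$ at $u_1,u_2,u_3$. With $h(u)=-4\sqrt u$ this gives
\[
F_{t,\vect\alpha}(\vect u)=\frac8{(\sqrt{u_1}+\sqrt{u_2})(\sqrt{u_1}+\sqrt{u_3})(\sqrt{u_2}+\sqrt{u_3})}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l_indep}
If a finite product $\mu(w)^q\prod_{n\ge3}\sigma_n(w)^{p_n}\sigma_n(1/w)^{p_n'}$ with real exponents is a constant multiple of a power of $w$, then all its exponents are zero.
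\end{lemma}

\begin{proof}
Let $x\to\infty$. Each of $\log w$, $\log\mu(w)$ and $\log\sigma_n(1/w)$ is an affine function of $x$ plus $O(e^{-x})$. For the last of these, note that $\sigma_n(1/w)=n\sin(\varphi/n)/\sin\varphi$ with $\varphi=\arccos(1/\cosh x)=\pi/2+O(e^{-x})$. On the other hand,
\[
\log\sigma_n(w)=\log n+(1/n-1)x-e^{-2x/n}(1+o(1)).
\]
If $n\ge3$ were the largest index with $p_n\ne0$, an affine function of $x$ would equal $p_ne^{-2x/n}(1+o(1))$, which is impossible. So all $p_n$ vanish. Replacing $w$ by $1/w$ shows that all $p_n'$ vanish. Finally $q=0$, since $\mu$ is not a multiple of a power of $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_main}]
As $X$ is stochastic, (b) implies $s_\dt=t_\dt$. So (a) and (b) are equivalent by Theorem~\ref{t_McK}(i).

In comparing (b) with (c), Lemma~\ref{l_types} lets us assume that each row is regular or of one of the four types. By Lemma~\ref{l_eval}, the left side of \eqref{e_product} is then a monomial times $\prod_{j<k}H_{jk}(u_j/u_k)$, where each $H_{jk}$ is a product of the kind in Lemma~\ref{l_indep}. If the whole expression is a monomial, then differentiating its logarithm with respect to $\log u_j$ and $\log u_k$ shows that $\log H_{jk}(w)$ is affine in $\log w$. By Lemma~\ref{l_indep}, the left side of \eqref{e_product} is therefore a monomial iff all exponents in all the $H_{jk}$ vanish.

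Let the counts $\#\tC_n$ and $\#\tS_n$ be zero for odd $n$. The exponents of $\sigma_n(u_j/u_k)$ and of $\mu(u_j/u_k)$ vanish iff, for all $j\ne k$,
\begin{gather}
\#\tS_n(j,k)-\#\tC_n(j,k)+\#\tC_{2n}(j,k)=0,\qquad n\ge3,\label{e_c1}\\
\sum_i(1-\alpha_{i\dt})-\#\tT\{j,k\}-\tfrac12\bigl(\#\tC_4(j,k)+\#\tC_4(k,j)\bigr)=0.\label{e_c2}
\end{gather}
The sum is over the rows of type $\tQ$ on $\{j,k\}$, and we have used $\sigma_2=\mu^{-1/2}$. As there are finitely many rows, \eqref{e_c1} is equivalent to
\[
\#\tC_n(j,k)=\sum_{l\ge0}\#\tS_{2^ln}(j,k),\qquad n\ge3.
\]
For odd $n\ge3$ the left side is zero. So no row has type $\tS_{2^ln}$ for such $n$, and then no row has type $\tC_{2^ln}$ either. Thus \eqref{e_c1} is equivalent to \cond{B1} and \cond{B2}. Given these, \eqref{e_c2} is \cond{B3}.

Finally, suppose that the product is the monomial $\prod_ju_j^{-s_j}$. Put $u_j=w$, set the other variables to one, and take orders at infinity. Row $i$ contributes $\min(t_i,\alpha_{i,j})$. This is clear if the row is regular or $\alpha_{i,j}=0$, and it follows from Lemma~\ref{l_order} otherwise. Hence \eqref{e_s} holds, and in particular $\vect s$ is positive.
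\end{proof}

\begin{proof}[Proof of Theorem \ref{t_bound}]
(i) Take $\vect t$ from Corollary~\ref{c_K}. If all rows were regular, we would have $\alpha_{j\dt}=t_j=\alpha_{\dt j}$ for all $j$. So some row is not regular.

We claim that some row of type $\tQ$ has $\alpha_\dt<1$. If there is a row of type $\tC_n$, $\tS_n$ or $\tT$, then by \cond{B2} the right side of \cond{B3} is positive for some pair, and the claim follows. Otherwise, for some pair, \cond{B3} says that a non-empty sum of non-zero terms vanishes, and again one term is positive.

A row of type $\tQ$ with an entry $t+\frac12$ has $\alpha_\dt>1$. So the row just found has two entries equal to $b:=t-\frac12\in(0,\frac12)$. Its term $1-2b$ in \cond{B3} is not an integer, so there must be another non-regular row with the same support. These two rows contain $2d-4$ zeros.

Suppose that $d=2$. By \cond{B2}, rows of types $\tC$ and $\tS$ can only occur together, so the second row is of type $\tQ$. By \cond{B3} its entries sum to $2-2b$. Up to the order of the entries, its triple $(t;\alpha_1,\alpha_2)$ is one of
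\[
(\tfrac12-b;\,1-b,\,1-b),\qquad(1-b;\,\tfrac12-b,\,\tfrac32-b),\qquad(\tfrac32-b;\,1-b,\,1-b).
\]
In each case \eqref{e_s} gives $s_1,s_2\in\{\frac12,1\}$. This contradicts $\vect s=\vect t$, since one of the weights is $b+\frac12\in(\frac12,1)$.

(ii) Fix $b\in(0,\frac12)$. Define the rows of $A$ and their weights by
\begin{equation}\label{e_family}
\begin{aligned}
\vect\alpha^{(1)}&=(b,0,b,0,\ldots,0),&t_1&=\tfrac12+b,\\
\vect\alpha^{(2)}&=(1-b,0,1-b,0,\ldots,0),&t_2&=\tfrac12-b,\\
\vect\alpha^{(i)}&=\tfrac1{d-2}\bigl(b,\tfrac12-b,\tfrac12,1,\ldots,1\bigr),\qquad&t_i&=1\quad(3\le i\le d).
\end{aligned}
\end{equation}
The first two rows are of type $\tQ$ on $\{1,3\}$, and their terms in \cond{B3} are $1-2b$ and $2b-1$. The other rows are regular. So \cond{B1}--\cond{B3} hold. In \eqref{e_s}, the first two rows together contribute $\frac12$ to each of columns $1$ and $3$, and the other rows contribute $(b,\frac12-b,\frac12,1,\ldots,1)$. Thus $\vect s=\vect t$.

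The third row and third column of $A$ are positive, so $A^2$ is positive. Corollary~\ref{c_K} gives $D_A\in\K_d$. No support is a singleton and $\alpha_{1\dt}=2b\ne1+b=\alpha_{\dt1}$, so $D_A$ is not balanced.
\end{proof}

\section{Examples and Applications}\label{S_App}

\subsection{Random exchange models}

In the model of \cite[Section 4.1]{McK}, a unit of commodity is spread over $d$ bins, and the vector of holdings evolves by $\vect q(n)=\vect q(n-1)X(n)$. Suppose that the bins divide their contents independently, in Dirichlet proportions. If all parameters are positive, then by Theorem~\ref{t_McK} and Corollary~\ref{c_pos} the stationary law is Dirichlet only in the balanced case. This changes when two of the bins supply only a common pair of bins.

\begin{example}
Take $d=3$ and $0<b<\frac12$ in \eqref{e_family}. At each step, bin $1$ divides its content between bins $1$ and $3$ with law $D_{(b,b)}$. Bin $2$ divides its content between the same two bins with law $D_{(1-b,1-b)}$. Bin $3$ divides its content among all three with law $D_{(b,1/2-b,1/2)}$. The stationary law is $D_{(1/2+b,\,1/2-b,\,1)}$. The matrix \eqref{e_small} is the case $b=\frac14$.
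\end{example}

\subsection{Randomly weighted averages}

For $c=2$, Theorem~\ref{t_main} lists the Dirichlet weighted averages of independent beta variables that are beta distributed with parameter sum $t_\dt$.

\begin{example}
Fix $m\ge2$, and take $m+1$ rows with triples $(t_i;\alpha_{i,1},\alpha_{i,2})$ equal to
\[
\Bigl(\frac{1+2^{-i}}2;\ \frac{1-2^{-i}}2,\ 2^{-i-1}\Bigr),\ \ 1\le i\le m,\qquad\Bigl(\frac{1+2^{-m}}2;\ \frac{1-2^{-m}}2,\ 1+2^{-m-1}\Bigr).
\]
Their types are $\tQ,\tC_4,\ldots,\tC_{2^m},\tS_{2^m}$. Conditions \cond{B1}--\cond{B3} hold, and $\vect YX\sim D_{(m/2,1)}$. With $u_1/u_2=\cos^2\varphi$, relation \eqref{e_product} reduces to Vi\`ete's formula
\[
\sin\varphi=2^m\sin(\varphi/2^m)\prod_{i=1}^m\cos(\varphi/2^i).
\]

For $m=2$ we obtain the following. Let $\vect Y\sim D_{(3/4,5/8,5/8)}$, and let $B_1,B_2,B_3$ be beta variables with parameters $(\frac14,\frac14)$, $(\frac38,\frac18)$ and $(\frac38,\frac98)$, independent of each other and of $\vect Y$. Then $Y_1B_1+Y_2B_2+Y_3B_3$ is uniform on $(0,1)$. As a check, the variables $V_iB_i$ have means $\frac{12}{32},\frac{15}{32},\frac5{32}$ and variances $\frac{416}{1024},\frac{490}{1024},\frac{118}{1024}$. Both triples sum to one, as they must for a standard exponential sum.
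\end{example}

\subsection{Random points in simplices}

Letac and Scarsini \cite{LS} form nested simplices by using the rows of $X(n)\sim D_A$ as the barycentric coordinates of the new vertices. The coordinates of the limit point are given by the common row of $\lim X(n,1)$; see also \cite[Section 4.2]{McK}. For positive $A$, Corollary~\ref{c_pos} shows that the balance assumption is necessary for this point to be Dirichlet distributed. Points chosen on the edges allow other identities.

\begin{example}
Choose seven independent points in a triangle. The first is uniform in the triangle. On each side there are two more, each dividing that side with law $D_{(1/4,1/4)}$. Average the seven points with independent weights $\vect Y\sim D_{(3/2,3/4,\ldots,3/4)}$. There is one row of type $\tT$ and six of type $\tQ$, and \cond{B3} reads $\frac12+\frac12=1$ for each side. By \eqref{e_s}, the barycentric coordinates of the average have law $D_{(2,2,2)}$. Remark~\ref{r_embed} turns this into an unbalanced member of $\K_{10}$.

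By \cond{B1}, the uniform law on a triangle, with weight $\frac32$, is the only non-regular row supported on more than two vertices that can occur in Theorem~\ref{t_main}.
\end{example}

\end{document}
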